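# Dynamic Regret in Time-varying MDPs with Nearly Commuting Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying Markov decision processes (TVMDPs) in which the agent sees the state only at update times and is compared with an oracle that sees it at every step. Acting on a stale state can cost a constant per step even when the model is known and does not change. We bound this cost by the extent to which actions fail to commute. Let rewards lie in $[0,1]$, let there be $A$ actions, and let $K$ bound the sum over time of the largest change in value caused by swapping two consecutive actions. If the model is known and updates are at most $\Delta$ steps apart, an agent that holds one action between updates can achieve dynamic regret at most $(A-1)(\Delta-1)(1+K)$. The bound needs no mixing and has no other dependence on the horizon or the number of states. For $A\ge4$ and $N\le T/80$ updates over a horizon $T$, the worst-case regret with a known model is of exact order $\min\{T,\,A(1+K)T/N\}$. The lower bound allows adaptive update times and arbitrary action sequences between updates. Under a uniform overlap condition, the upper bound extends to receding-horizon planning with estimated kernels, with additive truncation and model-error terms.

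## 1 Introduction

A robot that localizes only occasionally, or a controller behind a slow link, chooses most of its actions without knowing the current state. Musavi and Ornik [1] model this situation as a TVMDP with intermittent updates, and measure dynamic regret against an oracle that knows the dynamics and observes every state. They distinguish errors due to an outdated model from errors due to an outdated state. They propose that the regret from skip intervals is linear in the interval length and in the rate of temporal variation.

This cannot hold for every TVMDP. Let the states be independent fair bits, and pay $1$ for guessing the current bit. Nothing varies with time, yet every unobserved step costs $1/2$. With zero exploration weight, the right-hand side of [1, Theorem 1] vanishes in this example, because the value functions are constant in the state. The discrepancy comes from the state-mismatch term (III) in that proof, which is bounded but then omitted from the final estimate. The follow-up work [2] retains a state-mismatch term and charges it at every skip time. This leaves the following question.

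> *Which property of a TVMDP keeps the errors due to a stale state from accumulating, and how many updates are then needed?*

Regret bounds for learning with missing observations compare the learner with the best policy that has the same observations [3, 4], so they exclude this cost. The cost itself has been bounded for action repetition and for delays. These bounds use slow dynamics and a Lipschitz policy [5], the worst loss from repeating an action once [6], or a Lipschitz policy and a concentrated belief [7]. They charge a loss at each step or block and sum it over the effective horizon. For jump processes, the cost of holding actions has also been expanded to first order in the holding time [8].

The closest idea comes from stochastic bandits. Joulani, György and Szepesvári [9] store surplus samples in one queue per arm and feed them later to an algorithm that expects no delay. Delay then costs an additive term, and the bandit case of our upper bound is essentially their argument. A general MDP has no separate sample stream for each action, and our agent never sees the intermediate states. We therefore queue Bellman operators and pay a commutator for each reordering. Related ideas appear in the rounding of deterministic controls [10] and in error bounds for product formulas [11].

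**Our Contribution.** Rewards lie in $[0,1]$ throughout.

- For every TVMDP with a known model, Theorem 1 bounds the regret of the best policy that holds its action between updates. The bound is $(A-1)(\Delta-1)(1+K)$, where $K$ bounds the total swap defect. A finer form charges the defect only along the oracle's own trajectory.
- Theorem 2 gives a matching worst-case lower bound for $A\ge4$ and $N\le T/80$ updates. In this range, adaptive timing and arbitrary open-loop action sequences improve the worst case by at most a constant factor.
- Under a uniform overlap condition, Theorem 3 covers estimated kernels. If each frozen model commutes, the stale-state term is one boundary term plus a term linear in the interval length and the drift. This is the dependence proposed in [1].

Section 2 describes the model and the algorithm. Section 3 states and interprets the results. The proofs are in the appendices.

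**Notation.** We write $\mathrm{sp}(f)=\max f-\min f$, and $\|\cdot\|_{\mathrm{tv}}$ for half the $\ell_1$ norm. A *word* is a finite sequence of actions. The length of a word $w$ is $|w|$, juxtaposition denotes concatenation, and $a^n$ is the action $a$ repeated $n$ times.

## 2 Problem Setting

A TVMDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,T,\{P_t\}_{t=0}^{T-1},\{r_t\}_{t=0}^{T-1})$ with finite $\mathcal S$, with $A=|\mathcal A|\ge2$ actions, and with $r_t(s,a)\in[0,1]$. Let $P_t^a$ be the transition matrix and $r_t^a$ the reward vector of action $a$. For a word $w=w_0\cdots w_{n-1}$, define

$$
\mathcal B_t^af=r_t^a+P_t^af,\qquad 
\mathcal B_t^w=\mathcal B_t^{w_0}\mathcal B_{t+1}^{w_1}\cdots\mathcal B_{t+n-1}^{w_{n-1}}.
$$

Thus $\mathcal B_t^wf$ is the expected return from playing $w$ at time $t$ and then receiving $f$. These operators are monotone and nonexpansive in the supremum norm.

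An *$N$-update agent* observes the state at time $0$ and at no more than $N-1$ later times. At each observation it chooses, possibly at random, the next observation time and all actions until then. It sees neither states nor rewards in between. An update in [1] reveals two consecutive states and counts here as two observations.

Our upper bounds use a fixed schedule $0=\tau_0<\dots<\tau_{N-1}<\tau_N:=T$. Put $\Delta_k=\tau_{k+1}-\tau_k$ and $\Delta=\max_k\Delta_k$. Let $D$ be the sum of the $A-1$ largest of the numbers $\Delta_k-1$, or of all of them if there are fewer. Then

$$
D\le(A-1)(\Delta-1).
$$

### 2.1 Algorithm Development

A *hold policy* chooses an action at each update and repeats it until the next. With a known model, the best hold policy is obtained from

$$
W_T=0,\qquad W_{\tau_k}=\max_{a\in\mathcal A}\ \mathcal B_{\tau_k}^{a^{\Delta_k}}W_{\tau_{k+1}}. \tag{1}
$$

This is dynamic programming for an ordinary MDP with $N$ stages and $A$ actions.

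The algorithm of [1] instead holds the first action of a plan that assumes continuous observation. The difference matters. Suppose that one arm pays $1,0,1,0,\dots$ on its successive pulls and another always pays $3/4$. It is optimal to pull the first arm exactly when it is about to pay $1$. Holding this rule for two steps at a time earns $T/2$ and loses more than $T/4$. The policy from (1) loses at most $1$.

For unknown kernels we use (1) in a receding-horizon form. Any estimator may be used, such as the constrained maximum likelihood estimator of [1, 12].

**Algorithm 1 (Skip-update planning with held actions).** Given a look-ahead $H$, do the following for $k=0,\dots,N-1$.

1. Observe $s_{\tau_k}$ and form a kernel estimate $\hat P_k$ from the data collected so far.
2. Let $h_k$ be the first of $\tau_{k+1},\dots,\tau_N$ that is at least $\min\{\tau_{k+1}+H,\,T\}$.
3. Run (1) backward from the value $0$ at time $h_k$, with $\hat P_k$ in place of every $P_t$.
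4. Hold a maximizing action for $(\tau_k,s_{\tau_k})$ until $\tau_{k+1}$.

### 2.2 Dynamic Regret Objective

Let $J_T^\pi(s)$ be the expected total reward of a policy $\pi$ from $s_0=s$. Let $J_T^\star(s)$ be its maximum over policies that know the model and observe every state. Following [1], the dynamic regret of an agent is

$$
\mathcal{DR}(T)=\max_{s\in\mathcal S}\big(J_T^\star(s)-J_T^{\mathrm{alg}}(s)\big).
$$

## 3 Regret Analysis

We measure the effect of reordering actions on the continuation values generated by (1):

$$
\mathcal V_t=\{\mathcal B_t^wW_{\tau_k}:\ 0\le k\le N,\ t+|w|=\tau_k\}.
$$

**Definition 1 (Swap defect and urgency).** For $0\le t\le T-2$, the *swap defect* is

$$
\kappa_t=\max_{a,b\in\mathcal A}\ \max_{f\in\mathcal V_{t+2}}\big\|\mathcal B_t^{ab}f-\mathcal B_t^{ba}f\big\|_\infty,
$$

and $\kappa_t=0$ for larger $t$. The *urgency* of action $a$ in state $s$ at time $t$ is

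$$
U_t(s,a)=\max_{|x|\le\min\{D,\,T-t-1\}}\ \max_{f\in\mathcal V_{t+|x|+1}}\big(\mathcal B_t^{ax}f-\mathcal B_t^{xa}f\big)(s).
$$

Urgency is the most that can be lost by postponing $a$ until after a word $x$ of length at most $D$. The empty word shows that it is nonnegative.

We say that a stationary model $(P,r)$ *commutes* if, for all $a$ and $b$,

$$
P^aP^b=P^bP^a,\qquad r^a+P^ar^b=r^b+P^br^a.
$$

In that case $\kappa_t=0$ for every schedule. In general, Lemma 1 in Appendix A bounds $\kappa_t$ by the commutator of the frozen model $(P_t,r_t)$ plus the drift at time $t$.

**Theorem 1.** *For every TVMDP, every schedule, every fully observing policy $\pi$ and every initial state $s$,*

$$
J_T^\pi(s)-W_0(s)\ \le\ D+\mathbb E_s^\pi\sum_{t=0}^{T-1}U_t(s_t,a_t)\ \le\ D\Big(1+\sum_t\kappa_t\Big). \tag{2}
$$

*In particular, with a known model, the hold policy from (1) satisfies*

$$
\mathcal{DR}(T)\le(A-1)(\Delta-1)\Big(1+\sum_t\kappa_t\Big).
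$$

Let $\mathfrak M(A,T,K)$ be the class of TVMDPs with $A$ actions, horizon $T$ and any finite state space that satisfy $\sum_t\kappa_t\le K$ for every schedule.

**Theorem 2.** *(a) There is a universal constant $c>0$ such that, for $A\ge4$, $K\ge0$ and $1\le N\le T/80$,*

$$
c\,\min\Big\{T,\frac{A(1+K)T}{N}\Big\}\ \le\ \sup_{\mathcal M\in\mathfrak M(A,T,K)}\ \inf_{\text{agents}}\ \mathcal{DR}(T)\ \le\ \min\Big\{T,\frac{A(1+K)T}{N}\Big\}.
$$

*The infimum is over $N$-update agents that know $\mathcal M$. A hold policy with evenly spaced updates achieves the upper bound. The lower bound holds for an instance in which the kernels are time-invariant, every frozen model commutes, and $\|r_{t+1}-r_t\|_\infty\le K/T$.*

*(b) Fix $A\ge2$ and an update period $\Delta$. The supremum of the regret of the best hold policy, over commuting stationary models and horizons divisible by $\Delta$, is exactly $(A-1)(\Delta-1)$.*

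Theorem 1 also limits the computation that planning requires.

**Corollary 1.** *Let $\mathcal M\in\mathfrak M(A,T,K)$ and $\zeta\in(0,1)$, and suppose that $N=\lceil A(1+K)/\zeta\rceil\le T$. An $N$-update agent with a simulator for all the kernels $P_t$ can achieve $\mathcal{DR}(T)\le2\zeta T$ using at most $T\,N^{5N+1}$ simulated transitions.*

For fixed $A$, $K$ and $\zeta$, this is linear in the horizon and independent of the number of states. The planner is the sparse sampling method of [13], whose cost for general MDPs is exponential in the effective horizon.

For estimated kernels we use the overlap condition of [1, 14], strengthened to hold for all pairs of policies.

**Assumption 1 (Uniform overlap).** There are $m\ge1$ and $\eta\in(0,1]$ with the following property. For every $t\le T-m$, any two states at time $t$ and any two deterministic Markov policies, the resulting laws $\mu,\nu$ of $s_{t+m}$ satisfy $\sum_s\min\{\mu(s),\nu(s)\}\ge\eta$.

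Put $\alpha=1-\eta$ and $\tilde W=(m+\Delta)/\eta$, and define the model error

$$
\hat\varepsilon_{k,t}=\max_{s,a}\|P_t(\cdot\mid s,a)-\hat P_k(\cdot\mid s,a)\|_{\mathrm{tv}}.
$$

**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies*

$$
\mathcal{DR}(T)\le D\Big(1+\sum_t\kappa_t\Big)+N\tilde W\alpha^{\lfloor H/(m+\Delta)\rfloor}+2\tilde W\max_s\,\mathbb E_s\sum_{k=0}^{N-1}\sum_{t=\tau_k}^{h_k-1}\hat\varepsilon_{k,t}.
$$

*If every frozen model commutes, then $\kappa_t\le2\delta_t+2\tilde W\varepsilon_t$. Here $\delta_t=\|r_{t+1}-r_t\|_\infty$, and $\varepsilon_t$ is the largest total variation distance between corresponding rows of $P_t$ and $P_{t+1}$.*

We now interpret Theorem 1 in four settings with a known model.

- **Navigation with drifting slip.** A rover on a discrete torus takes steps in $\{0,\pm e_1,\pm e_2\}$. The step law depends on the action and the time, and changes by at most $\varepsilon_t$ in total variation at time $t$. To minimize its final distance $g$ to a goal, use $r_t^a=(1+g-P_t^ag)/2$. Then $\mathcal B_t^af-g/2=\tfrac12+P_t^a(f-g/2)$, so $f-g/2$ is $\tfrac12$-Lipschitz for every continuation value $f$. Convolutions commute, so $\kappa_t\le2\varepsilon_t$. The regret is at most $D(1+2\sum_t\varepsilon_t)$, however large the torus or the slip probability.

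- **Discounting.** If $(P,r)$ commutes and $r_t=\beta^tr$ with $0<\beta<1$, Lemma 1(b) gives $\kappa_t\le\beta^t(1-\beta)$. The regret is at most $2D$, with no factor $1/(1-\beta)$.

- **Nonlinear dynamics with small steps.** The proof of Theorem 1 does not use finiteness of $\mathcal S$. Let $s_{t+1}=s_t+hF(s_t,a_t,\omega_t)$ with i.i.d. noise, $|F|\le1$ and $T\le1/h$. Suppose that $F$ and a time-invariant reward are $1$-Lipschitz in $s$. Continuation values are then $(e-1)/h$-Lipschitz. Swapping two actions together with their noise variables changes the reward by at most $2h$ and the final state by at most $2h^2$. Hence $\sum_t\kappa_t\le2e$, and the regret is at most $7D$. No continuity of the optimal policy is needed.

- **Pricing with finite stock.** Action $a$ posts a price in $[0,1]$ and sells one unit with probability $\lambda_a$ while stock remains. The swap defect can be of order one, so we use urgency. Postponing $a$ matters only if its customer buys and the stock $s$ satisfies $1\le s\le D$. Even then the final stock is unchanged and the revenue changes by at most $1$. Thus $U_t(s,a)\le\lambda_a\mathbf 1\{1\le s\le D\}$. At most $D$ sales occur in these states, so the regret is at most $2D$ for every horizon and initial stock.

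Theorem 2 is a worst-case statement, and its instances have large state spaces. An individual TVMDP can have a large defect and small regret. As in [1], Theorem 3 takes the model error as an input and does not bound it.

## Appendix A. Helper Lemmas

**Lemma 1 (Commutator and drift).** *(a) Fix a metric on $\mathcal S$, with $1$-Wasserstein distance $d_{\mathrm W}$. Suppose that all functions in $\mathcal V_{t+2}$ are $\Lambda$-Lipschitz. Then*

$$
\kappa_t\le\gamma_t+2\|r_{t+1}-r_t\|_\infty+2\Lambda\max_{s,a}d_{\mathrm W}\big(P_{t+1}^a(s,\cdot),P_t^a(s,\cdot)\big),
$$

*where*

$$
\gamma_t=\max_{s,a,b}\Big\{\big|r_t^a+P_t^ar_t^b-r_t^b-P_t^br_t^a\big|(s)+\Lambda\, d_{\mathrm W}\big(P_t^aP_t^b(s,\cdot),P_t^bP_t^a(s,\cdot)\big)\Big\}.
$$

*For the discrete metric, $d_{\mathrm W}$ is total variation and $\Lambda$ is a bound on the span.*

*(b) If the kernels are time-invariant and every frozen model commutes, then for every $f$,*

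$$
\mathcal B_t^{ab}f-\mathcal B_t^{ba}f=(r_t^a-r_{t+1}^a)-(r_t^b-r_{t+1}^b).
$$

*Proof.* (a) In $\mathcal B_t^a\mathcal B_{t+1}^bf$ and $\mathcal B_t^b\mathcal B_{t+1}^af$, replace the inner operator by its time-$t$ version. By nonexpansiveness, each replacement costs at most the reward drift plus $\Lambda$ times the kernel drift. Since $\mathcal B_t^a\mathcal B_t^bf=r_t^a+P_t^ar_t^b+P_t^aP_t^bf$, the remaining difference is at most $\gamma_t$.

(b) We have $\mathcal B_t^{ab}f=(r_t^a-r_{t+1}^a)+(r_{t+1}^a+P^ar_{t+1}^b+P^aP^bf)$. The second bracket is symmetric in $a$ and $b$. ∎

The next lemma adapts the span contraction argument of [14] to held actions.

**Lemma 2 (Contraction).** *Suppose Assumption 1 holds. Cut a time interval of length $\ell$ into pieces of length at most $\Delta$. On each piece, let the action be either prescribed or chosen at the start of the piece and held. The resulting dynamic programming operator $\mathcal G$ satisfies*

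$$
\mathrm{sp}(\mathcal Gf-\mathcal Gg)\le\alpha^{\lfloor\ell/(m+\Delta)\rfloor}\,\mathrm{sp}(f-g),\qquad \mathrm{sp}(\mathcal G0)\le\tilde W.
$$

*Proof.* Group the pieces from left to right into stretches with length in $[m,m+\Delta)$, followed by a remainder shorter than $m$. There are at least $\lfloor\ell/(m+\Delta)\rfloor$ stretches.

Let $\mathcal G'$ be the operator of one stretch. Let $\mu$ be the terminal law from $s$ under a policy optimal for $f$. Let $\nu$ be the terminal law from $s'$ under a policy optimal for $g$. Then

$$
(\mathcal G'f-\mathcal G'g)(s)-(\mathcal G'f-\mathcal G'g)(s')\le(\mu-\nu)(f-g)\le\|\mu-\nu\|_{\mathrm{tv}}\,\mathrm{sp}(f-g).
$$

Condition on the history $m$ steps before the end of the stretch. Each conditional terminal law is a mixture of laws produced by deterministic Markov policies, because such policies maximize every linear functional of it. Assumption 1 and convexity of total variation give $\|\mu-\nu\|_{\mathrm{tv}}\le\alpha$. For the remainder, the same display holds with the factor $1$. This proves the first claim.

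Taking $g=0$ gives $\mathrm{sp}(\mathcal G'f)\le m+\Delta+\alpha\,\mathrm{sp}(f)$. The value of the remainder has span at most $m\le\tilde W$, and $m+\Delta+\alpha\tilde W=\tilde W$. The second claim follows by backward induction. ∎

## Appendix B. Analysis of Regret During Skip Intervals

*Proof of Theorem 1.* Run $\pi$ from $s$, producing $(s_t,a_t)$. Along this trajectory we maintain a word $w_t$. It represents actions that a holding agent has already executed but that $\pi$ has not yet requested.

**The queue.** Start with $w_0$ empty. We keep the invariant that $t+|w_t|=\tau_k$ for some $k\le N$. At time $t<T$, after $a_t$ is chosen, there are three cases.

1. If $a_t$ occurs in $w_t$, write $w_t=x\,a_t\,y$ at its first occurrence, and put $w_{t+1}=xy$. Then $t+1+|w_{t+1}|=\tau_k$.
2. If $a_t$ does not occur in $w_t$ and $k<N$, put $x=w_t$, $y=a_t^{\Delta_k-1}$ and $w_{t+1}=xy$. Then $t+1+|w_{t+1}|=\tau_{k+1}$.
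3. If $a_t$ does not occur in $w_t$ and $k=N$, stop and put $\sigma=t$.

If case 3 never occurs, put $\sigma=T$.

An action is appended only when it is absent from the queue. Hence all its copies in $w_t$ come from a single block $k$, and there are at most $\Delta_k-1$ of them. Different actions come from different blocks. It follows that any subword of $w_t$ that omits some action has length at most $D$. This applies to $x$ in cases 1 and 2, and to $w_\sigma$ in case 3. Therefore

$$
|x|\le D,\qquad T-\sigma=|w_\sigma|\le D. \tag{3}
$$

**The potential.** For $t\le\sigma$, define

$$
F_t=\big(\mathcal B_t^{w_t}W_{t+|w_t|}\big)(s_t).
$$

Then $F_0=W_0(s)$ and $F_t\ge0$. Fix $t<\sigma$ and let

$$
f=\mathcal B^y_{t+|x|+1}W_{t+1+|w_{t+1}|}\in\mathcal V_{t+|x|+1}.
$$

In case 1, $F_t=(\mathcal B_t^{xa_t}f)(s_t)$. In case 2, recursion (1) gives $W_{\tau_k}\ge\mathcal B_{\tau_k}^{a_ty}W_{\tau_{k+1}}$, so monotonicity gives $F_t\ge(\mathcal B_t^{xa_t}f)(s_t)$. In both cases, (3) and Definition 1 yield

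$$
F_t\ge(\mathcal B_t^{a_tx}f)(s_t)-U_t(s_t,a_t).
$$

Let $\mathcal H_t$ be the history up to and including $a_t$. It determines $x$ and $f$, and $F_{t+1}=(\mathcal B_{t+1}^xf)(s_{t+1})$. Thus, on the $\mathcal H_t$-measurable event $\{t<\sigma\}$,

$$
F_t\ge r_t(s_t,a_t)+\mathbb E[F_{t+1}\mid\mathcal H_t]-U_t(s_t,a_t).
$$

**Telescoping.** Sum over $t<\sigma$ and take expectations. Since $F_\sigma\ge0$, $U_t\ge0$ and $r_t\le1$,

$$
W_0(s)\ge\mathbb E\sum_{t<\sigma}(r_t-U_t)(s_t,a_t)\ge J_T^\pi(s)-\mathbb E[T-\sigma]-\mathbb E\sum_{t<T}U_t(s_t,a_t).
$$

With (3), this is the first inequality in (2).

For the second, turn $xa$ into $ax$ by $|x|$ adjacent swaps. There is one swap at times $(u,u+1)$ for each $u=t,\dots,t+|x|-1$. The continuation after it lies in $\mathcal V_{u+2}$, and the operators before it are nonexpansive. Hence

$$
U_t(s,a)\le\sum_{u=t}^{t+D-1}\kappa_u.
$$

When we sum over $t$, each $\kappa_u$ appears at most $D$ times. ∎

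## Appendix C. Proof of Theorem 2

### Part (a)

Evenly spaced updates have $\Delta-1\le T/N$. The upper bound therefore follows from Theorem 1 and the trivial bound $\mathcal{DR}(T)\le T$.

For the lower bound we build a sequence of tasks with random lengths. Completing one task reveals which action performs the next. To make the kernels commute, both progress and information depend only on how often each action has been used. This is a filtration indexed by a partially ordered set, as in [15].

**Step 1: parameters.** Put $n=\min\{\lfloor A/2\rfloor-1,\,N\}\ge1$ and $K'=\min\{K,\,N/n\}$. Then $n(1+K')\ge\min\{N,\,A(1+K)/5\}$. It suffices to prove a lower bound of order $n(1+K')T/N$.

Choose a window length $L$ and a number of rounds $R$ as follows.

- If $K'<80$, let $L=T$ and $R=1$.
- If $K'\ge80$, let $L=\lceil10T/K'\rceil$ and $R=\lfloor T/(4L)\rfloor$.

In the second case $L\le11T/K'$, so $T/(4L)\ge1$ and $R\ge T/(8L)\ge K'/88$. Also $R\le K'/40$ and $nK'\le N$. Hence in both cases

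$$
RL\ge\frac T8,\qquad\frac{1+K'}{100}\le R\le N,\qquad\frac Ln\ge\frac TN\ge80. \tag{4}
$$

Put $M=\lfloor L/n\rfloor$, so that $\tfrac{79}{80}L\le nM\le L$.

The actions are the pairs $(i,z)$ with $1\le i\le n+1$ and $z\in\{+,-\}$. Any remaining actions are duplicates of these. Put $b_i=M$ for $i\le n$, and $b_{n+1}=L$.

**Step 2: hidden variables.** For each round $j=0,\dots,R-1$, draw the following independently:

- uniform signs $z_{j,2},\dots,z_{j,n+1}$, with $z_{j,1}=+$ fixed;
- quotas $q_{j,i}=\min\{G_{j,i},M\}$ for $i\le n$, where $G_{j,i}$ is geometric on $\{1,2,\dots\}$ with parameter $1/M$.

Set $q_{j,n+1}=L-\sum_{i\le n}q_{j,i}\ge0$. For $i\le n$ we have $\mathbb Eq_{j,i}=M(1-(1-1/M)^M)\ge0.63M$. Therefore

$$
\mathbb Eq_{j,n+1}\le0.4L. \tag{5}
$$

The $v$-th use of action $(i,z)$ *pays in round $j$* if $z=z_{j,i}$ and $jb_i<v\le jb_i+q_{j,i}$. For a vector $\mathbf c$ of action counts, let $\Phi_j(\mathbf c)$ be the number of these uses that pay in round $j$.

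Stage $i\le n$ of round $j$ is *complete* at $\mathbf c$ if the count of $(i,z_{j,i})$ is at least $jb_i+q_{j,i}$. The *current stage* of the round is its first incomplete stage, or $n+1$ if there is none. Let $I(\mathbf c)$ list, for every round, the current stage, the signs up to and including that stage, and the quotas before it.

If $\mathbf c\le\mathbf c'$ coordinatewise, then $I(\mathbf c')$ determines $I(\mathbf c)$. Indeed, a stage that is incomplete at $\mathbf c'$ is incomplete at $\mathbf c$, and the signs and quotas of all stages before the current one are listed.

**Step 3: the TVMDP.** The state is $(\mathbf c,I(\mathbf c))$, and initially $\mathbf c=0$. Let $\mathbf c+a$ denote $\mathbf c$ with the count of $a$ increased by one. Counts are capped at $T$, which makes the state space finite and affects no trajectory from the initial state. Let $P^a$ be the conditional law of $(\mathbf c+a,I(\mathbf c+a))$ given $I(\mathbf c)$, and put

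$$
\rho_j^a=\mathbb E\big[\Phi_j(\mathbf c+a)-\Phi_j(\mathbf c)\mid I(\mathbf c)\big]\in[0,1].
$$

By the tower property, $P^aP^b$ is the conditional law of the state at $\mathbf c+a+b$, and

$$
\rho_j^a+P^a\rho_j^b=\mathbb E\big[\Phi_j(\mathbf c+a+b)-\Phi_j(\mathbf c)\mid I(\mathbf c)\big].
$$

Both are symmetric in $a$ and $b$, so each model $(P,\rho_j)$ commutes.

The *window* of round $j$ consists of the $L$ steps starting at time $j(2nM+2L)$. All windows lie within the horizon. If $K'<80$, put $\theta_{0,t}=1$. Otherwise put

$$
\theta_{j,t}=\min\Big\{1,\ \frac{10}{L}\,\mathrm{dist}\big(t,\ \mathbb Z\setminus\text{window }j\big)\Big\}.
$$

Define $r_t^a=\sum_j\theta_{j,t}\rho_j^a$. Every frozen model commutes. Between consecutive times at most one weight changes, and it changes by at most $K'/T$. Hence $\|r_{t+1}-r_t\|_\infty\le K/T$. Since $|\rho_j^a-\rho_j^b|\le1$, Lemma 1(b) gives $\kappa_t\le K/T$ for every schedule. The instance therefore lies in $\mathfrak M(A,T,K)$.

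The *plateau* of round $j$ is the interval on which $\theta_{j,t}=1$. It contains at least $0.8L$ steps.

A trajectory can be generated by drawing the hidden variables once and setting $s_t=(\mathbf c_t,I(\mathbf c_t))$. To see this, note that $I(\mathbf c_t)$ and the past actions determine all past states. Given the history, the hidden variables therefore have their prior law conditioned on $I(\mathbf c_t)$, as the definition of $P^a$ requires.

**Step 4: the oracle.** The oracle enters window $j$ with count $jb_i$ for every action $(i,z)$. During the window it plays $(i,z_{j,i})$, where $i$ is the current stage. The quotas sum to $L$, so every step pays. If another window follows, the oracle uses the intervening $2nM+L$ steps to raise each count to $(j+1)b_i$.

Its return is $\sum_{j,t}\theta_{j,t}$. The regret of any agent is consequently at least $\mathbb EZ$, where $Z$ is the number of plateau steps that do not pay in their own round.

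**Step 5: an $N$-update agent.** Intersect the agent's intervals between observations with the plateaus. This gives at most $N+R\le2N$ nonempty pieces. Call a piece in round $j$ *safe* if the current stage of round $j$ was $n+1$ at the observation that starts its interval. Otherwise call it *risky*.

At most $q_{j,n+1}$ steps in the safe pieces of round $j$ can pay, because all other stages are already complete. The safe pieces thus have total length at most $\sum_jq_{j,n+1}+Z$. By (5), the total length $Y$ of the risky pieces satisfies

$$
\mathbb EY\ge0.4RL-\mathbb EZ. \tag{6}
$$

Put $u=\lfloor T/(80N)\rfloor$. Then $1\le u\le M$ and $u\ge T/(160N)$.

Consider a risky piece in round $j$. Condition on the history at the observation that starts its interval, and on the agent's choices at that time. The piece and its actions are then fixed. Let $i\le n$ be the observed current stage.

- Actions of earlier stages, and the action $(i,-z_{j,i})$, cannot pay in round $j$.
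- An action of a later stage pays with probability at most $1/2$, because the sign of that stage is still uniform.
- For the action $(i,z_{j,i})$, let $v$ be the positive part of its observed count minus $jM$. The observation says only that $q_{j,i}>v$. Uses numbered at most $jM$ do not pay. For $h\ge0$, use number $jM+v+h+1$ pays with probability at most $(1-1/M)^h$.

For $h\ge u$, we have $1-(1-1/M)^h\ge1-e^{-u/M}\ge u/(2M)$. Hence all but at most $u$ steps of the piece fail to pay with conditional probability at least $u/(2M)$. Summing over the pieces gives

$$
\mathbb EZ\ge\frac u{2M}\,(\mathbb EY-2Nu).
$$

By (4), $2Nu\le T/40\le0.2RL$. Substitute (6) and use $u/(2M)\le1/2$ and $L\ge nM$:

$$
\mathbb EZ\ge\frac{uRL}{15M}\ge\frac{uRn}{15}\ge\frac{n(1+K')\,T}{240000\,N}.
$$

This proves part (a).

### Part (b)

Theorem 1 gives the upper bound. For the lower bound, fix $p\in(0,1)$ and take $A$ arms, each of which changes state only when pulled. One arm always pays $1-p$. Each of the other $A-1$ arms pays $1$ while alive and $0$ once dead. A living arm dies with probability $p$ immediately after each of its pulls numbered $1,\Delta+1,2\Delta+1,\dots$. This is a finite stationary model, and it commutes because different actions act on different arms.

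Measure returns relative to $(1-p)T$. A held block on a living arm has expected reward $1+(\Delta-1)(1-p)$, which is a gain of $p$. Each arm receives at most $1/p$ such blocks in expectation, and no other block has a positive gain. A hold policy therefore gains at most $A-1$.

The oracle can pull each of the $A-1$ arms until it dies, and then use the constant arm. An arm lives for $1+\Delta(1-p)/p$ pulls in expectation, and each pull gains $p$. As $T\to\infty$, this policy's gain tends to $(A-1)\big(p+\Delta(1-p)\big)$.

The supremum of the regret is thus at least $(1-p)(A-1)(\Delta-1)$. Let $p\to0$. ∎

## Appendix D. Analysis of Regret at Update Steps

*Proof of Theorem 3.* Let $Q_k(s,a)=(\mathcal B_{\tau_k}^{a^{\Delta_k}}W_{\tau_{k+1}})(s)$, and let $\hat a_k$ be the action chosen by Algorithm 1 at update $k$. Telescoping over the blocks gives

$$
W_0(s)-J_T^{\mathrm{alg}}(s)=\mathbb E_s\sum_{k=0}^{N-1}\Big[\max_aQ_k(s_{\tau_k},a)-Q_k(s_{\tau_k},\hat a_k)\Big]. \tag{7}
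$$

Let $Q_k'$ be defined like $Q_k$, with the true kernels but with value $0$ at time $h_k$. Let $\hat Q_k$ be the corresponding function for the estimated kernel. Thus $\hat a_k$ maximizes $\hat Q_k(s_{\tau_k},\cdot)$.

If $h_k=T$, then $Q_k'=Q_k$. Otherwise $h_k-\tau_{k+1}\ge H$. Lemma 2 gives $\mathrm{sp}(W_{h_k})\le\tilde W$, and then

$$
\mathrm{sp}(Q_k-Q_k')\le\tilde W\alpha^{\lfloor H/(m+\Delta)\rfloor},
$$

where the span is taken over all pairs $(s,a)$.

By Lemma 2, every intermediate function $f$ in the computation of $Q_k'$ has span at most $\tilde W$. For its estimated counterpart $\hat f$,

$$
\|P_t^af-\hat P_k^a\hat f\|_\infty\le\tilde W\hat\varepsilon_{k,t}+\|f-\hat f\|_\infty.
$$

Maximization over actions is nonexpansive, so backward induction yields

$$
\|Q_k'-\hat Q_k\|_\infty\le\tilde W\sum_{t=\tau_k}^{h_k-1}\hat\varepsilon_{k,t}.
$$

The $k$-th term of (7) is at most $\mathrm{sp}(Q_k-Q_k')+2\|Q_k'-\hat Q_k\|_\infty$. Sum over $k$ and add the bound on $J_T^\star-W_0$ from Theorem 1.

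Finally, Lemma 2 bounds the span of every function in $\mathcal V_t$ by $\tilde W$. The stated bound on $\kappa_t$ is Lemma 1(a) with the discrete metric and $\gamma_t=0$. ∎

*Proof of Corollary 1.* Use evenly spaced updates. Theorem 1 gives $J_T^\star-W_0\le A(1+K)T/N\le\zeta T$.

Define randomized estimates recursively, starting from $\hat W_N=0$. Let $\hat Q_k(s,a)$ be the average of $N^4$ independent copies of the following quantity: the simulated reward from holding $a$ through block $k$ starting at $s$, plus a fresh evaluation of $\hat W_{k+1}$ at the resulting state. Put $\hat W_k(s)=\max_a\hat Q_k(s,a)$. At each update the agent runs this procedure afresh and holds a maximizing action.

Each copy lies in $[0,T]$, so its standard deviation is at most $T/2$. Therefore

$$
\mathbb E\max_a\big|\hat Q_k(s,a)-\mathbb E\hat Q_k(s,a)\big|\le\xi:=\frac{AT}{2N^2}.
$$

Let $\bar W_k=\mathbb E\hat W_k$, so that $\mathbb E\hat Q_k(\cdot,a)=\mathcal B_{\tau_k}^{a^{\Delta_k}}\bar W_{k+1}$. Jensen's inequality and backward induction give $\bar W_k\ge W_{\tau_k}$.

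Let $v_k$ be the agent's value from update $k$, and let $\hat a$ be its action in state $s$. If $v_{k+1}\ge\bar W_{k+1}-(N-k-1)\xi$, then

$$
v_k(s)\ge\mathbb E\big[(\mathcal B_{\tau_k}^{\hat a^{\Delta_k}}\bar W_{k+1})(s)\big]-(N-k-1)\xi\ge\bar W_k(s)-(N-k)\xi.
$$

Hence $v_0\ge W_0-AT/(2N)\ge W_0-\zeta T$, and the regret is at most $2\zeta T$.

Each recursion has depth at most $N$ and branching factor $AN^4\le N^5$, so it simulates at most $TN^{5N}$ transitions. There are $N$ updates. ∎
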